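\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\algline}{\noindent\rule[0.5ex]{\columnwidth}{1pt}}

\title{Damped Parallel Polyhedral Projections:\\ Multistep Superlinear Convergence and\\ Optimal Dimension-Free Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Parallel Polyhedral Projection Method (3PM) seeks a point in the intersection of $m$ closed convex sets in $\R^n$ by projecting onto supporting half-spaces of the violated sets. With error bound constant $\omega$, it can need order $\omega^{-2}$ iterations for every halving of the residual, even on two half-planes. We shorten its step by a ratio test that has no parameters and stores nothing. On a consistent system of half-spaces, $N$ iterations of the damped method multiply the residual by at most $\exp(-\omega N^{3/2})$, and a feasible point is reached within $\omega^{-2}$ iterations. On sets with differentiable boundaries and a Slater point, convergence is multistep superlinear, with no assumption on the trajectory. If, in addition, the sets are $r$-neighborhoods of convex sets with $r>0$, then once the residual is small the $N^{3/2}$ law persists, up to constants, until multistep quadratic convergence takes over. For every $r\ge0$ and without any regularity of the intersection, a look-ahead variant reaches residual $\varepsilon$ from distance $R$ in $O\big((R/\varepsilon)^{2/3}+R/\sqrt{\varepsilon(\varepsilon+r)}\big)$ rounds of parallel projections. These bounds do not depend on $m$ or $n$. The half-space bounds and the look-ahead bound are optimal up to absolute constants, in the worst case over $m$ and $n$, among deterministic or randomized methods with a bounded number of queries per round, all in a prescribed ball.
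\end{abstract}

\section{Introduction}\label{sec1}

Given closed convex sets $U_1,\dots,U_m\subset\R^n$ with a common point, the convex feasibility problem is to
\begin{equation}\label{CFP}
\text{find } u\in U:=\bigcap_{i=1}^m U_i .
\end{equation}
We access the sets through their projections and measure accuracy by the residual $\delta(x):=\max_i\dist(x,U_i)$. In one \emph{round}, a point is projected onto all the sets in parallel. We ask how many rounds are needed. Linear rates are usually expressed through the constant $\omega\in(0,1]$ of the error bound
\begin{equation}\label{EB}\tag{EB}
\omega\,\dist(x,U)\le\delta(x).
\end{equation}
The classical guarantee is that order $\omega^{-2}$ rounds halve the distance to $U$ \cite{BB}. Nesterov's minimax scheme \cite[Section 2.3]{Nes}, applied to the squared distances and restarted, halves the residual in $O(\omega^{-1})$ rounds.

Barros, Guigues and Behling \cite{BGB} study the \emph{Parallel Polyhedral Projection Method} (3PM). It projects the iterate onto each set, forms the resulting supporting half-spaces, and moves to the nearest point of their intersection. They prove superlinear convergence when $U$ has interior, the boundaries are differentiable, and the iterates eventually stay outside every set whose boundary contains the limit.

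The last hypothesis cannot simply be dropped, because a set that contains the iterate supplies no half-space. Take two half-planes meeting in a wedge of angle $\theta<\pi/2$, so that $\omega=\sin(\theta/2)$, and start on the boundary of one and outside the other. Then 3PM is the method of alternating projections \cite[Proposition 2.15]{BGB}, and each step multiplies the residual by $\cos\theta=1-2\omega^2$.

Known superlinear methods use other information. Garc\'ia-Palomares \cite{GP} uses gradients of defining functions. Pang \cite{Pang}, whose algorithms include 3PM, obtains multistep superlinear convergence, even for nonsmooth sets, by storing the half-spaces of sufficiently many past iterations. The centralized circumcentered-reflection method treats two smooth sets \cite{cCRM,BC}. We show that shortening the step is enough. Each iteration of our method does the following:
\begin{enumerate}
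\item compute the point $y$ that 3PM would produce from $x$;
\item move from $x$ toward $y$, and stop as soon as a set that contained $x$ is, to first order, as violated as the predicted residual.
\end{enumerate}
The sets that determined the step are then still violated, so they take part in the next one. The position of the iterate does the work of a memory.

Our contributions are the following.

\medskip
\noindent\textbf{A dimension-free superlinear law.} The damped method, D3PM, converges for all consistent problems. For half-spaces satisfying \eqref{EB}, it reduces the residual by a factor $e^{-L}$, $L\ge1$, in
\begin{equation}\label{law}
O\big(\min\{(L/\omega)^{2/3},\ \omega^{-2}\}\big)
\end{equation}
rounds (Theorem \ref{thflat}). This compares with $L/\omega^2$ for 3PM and $L/\omega$ for the restarted minimax scheme.

\medskip
\noindent\textbf{Smooth sets.} Under the Slater and differentiability assumptions of \cite{BGB}, and without the hypothesis on the iterates, D3PM is multistep superlinear. If the sets are $r$-neighborhoods of convex sets with $r>0$, it is multistep quadratic, and the bound $O((L/\omega)^{2/3})$ holds once the residual is small. Here $\omega$ is the Slater ratio (Theorem \ref{thsmooth}). For every $r\ge0$ and with no regularity of the intersection, a look-ahead variant reaches residual $\varepsilon\le R$ from distance $R$ in
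\begin{equation}\label{law2}
O\Big((R/\varepsilon)^{2/3}+R/\sqrt{\varepsilon(\varepsilon+r)}\Big)
\end{equation}
rounds, without knowing $r$ or $R$ (Theorem \ref{thlook}).

\medskip
\noindent\textbf{Matching lower bounds.} Consider methods, randomized or not, that make a bounded number of queries per round, all in a prescribed ball. In the worst case over $m$ and $n$, none of them improves \eqref{law} for $L\ge3$, or \eqref{law2}, by more than a constant factor (Theorem \ref{thlower}). We count rounds, and not the arithmetic spent on polyhedral projections.

\medskip
Several ingredients have precedents. The exponent $2/3$ appears in ball-oracle acceleration \cite{ball,inside}. For half-spaces that technique, which relies on momentum and inner searches, can be used to halve the residual in $\omega^{-2/3}$ rounds up to logarithmic factors. It does not give the power $L^{2/3}$ or termination. Our growth inequality is of the kind used in dual active-set methods \cite{GI}. Trading step length against the growth of a bounded energy is the idea behind width reduction \cite{CKMST}, and separating at an intermediate point is known as in-out separation \cite{BN}. Termination on linear inequalities is classical for reflections when $U$ has interior \cite{MS}, and for Han's least-squares method \cite{Han}. The look-ahead variant adapts the accelerated level method of Lan and coauthors \cite{Lan,CLOZ}, and our contribution there is the bound. Accelerated rates for smooth sets were obtained in \cite{LG} from gauge oracles, which also give information inside the sets. Our lower bounds follow the random chain constructions of \cite{WS,inside}.

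Section \ref{sec2} defines and analyzes D3PM. Section \ref{sec3} treats the look-ahead variant, and Section \ref{sec4} proves the lower bounds.

\subsection{Basic definitions and notation}

We write $P_C$ for the Euclidean projection onto a closed convex set $C$, $P_i:=P_{U_i}$, $[t]_+:=\max\{t,0\}$, and $\mathbb B$ for the closed unit ball. The intersection $U$ is always nonempty. For an index set $J$ let $U_J:=\bigcap_{i\in J}U_i$, and let $V(x):=\{i: x\notin U_i\}$. For $i\in V(x)$ put
\[
\nu_i(x):=\frac{x-P_i(x)}{\|x-P_i(x)\|},\qquad
\ell_i(z;x):=\dist(x,U_i)+\langle\nu_i(x),z-x\rangle .
\]
The affine function $\ell_i(\cdot\,;x)$ is $1$-Lipschitz and, by convexity, is at most $\dist(\cdot,U_i)$. The polyhedron of 3PM is
\[
\Omega(x):=\{z:\ \ell_i(z;x)\le0\ \text{ for all } i\in V(x)\}\supset U .
\]
Constants in $O(\cdot)$ are absolute.

\begin{definition}[Smooth sets]
A set is \emph{$r$-smooth}, $r\ge0$, if it equals $C+r\mathbb B$ for a closed convex set $C$.
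\end{definition}

Every closed convex set is $0$-smooth, an ellipsoid is $r$-smooth for some $r>0$, and a half-space is $r$-smooth for every $r$.

\begin{proposition}[Linearization error]\label{proplin}
If $U_i$ is $r$-smooth and $h:=\dist(x,U_i)>0$, then for all $z$,
\[
\dist(z,U_i)\le\big[\ell_i(z;x)\big]_++\frac{\|z-x\|^2}{2(r+h)} .
\]
\end{proposition}

\begin{proof}
Write $U_i=C+r\mathbb B$ and $c:=P_C(x)$, so that $x=c+(r+h)\nu_i(x)$. Then
\[
\|z-c\|\le\frac{\|z-c\|^2+(r+h)^2}{2(r+h)}=r+\ell_i(z;x)+\frac{\|z-x\|^2}{2(r+h)},
\]
and $\dist(z,U_i)\le[\|z-c\|-r]_+$.
\end{proof}

\section{Damped Parallel Polyhedral Projection Method (D3PM)}\label{sec2}

\subsection{D3PM method}

Along the segment from $x_k$ to its 3PM image, the linearized violations fall from $\delta(x_k)$ at least linearly to zero. The ratio test finds the first point at which a newly violated set catches up with this prediction.

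\medskip
\algline

D3PM

\algline
\begin{itemize}
\item[0.] Choose $x_1\in\R^n$ and set $k=1$.
\item[1.] Compute $P_1(x_k),\dots,P_m(x_k)$ and $\delta_k:=\delta(x_k)$. If $\delta_k=0$, stop. Otherwise compute $y_k:=P_{\Omega(x_k)}(x_k)$ and set $d_k:=y_k-x_k$.
\item[2.] Compute $P_i(y_k)$ for the sets that contain $x_k$. For $i\in W_k:=V(y_k)\setminus V(x_k)$ let $\eta_i:=\dist(y_k,U_i)$ and $\sigma_i:=-\ell_i(x_k;y_k)$. Set
\begin{equation}\label{ratio}
\lambda_k:=\min_{i\in W_k}\frac{\delta_k+\sigma_i}{\delta_k+\sigma_i+\eta_i},\qquad\text{or } \lambda_k:=1\text{ if }W_k=\emptyset .
\end{equation}
\item[3.] Set $x_{k+1}:=x_k+\lambda_kd_k$, increase $k$ by one, and return to step 1.
\end{itemize}
\algline
\medskip

An iteration costs two rounds and one polyhedral projection. If the method stops, we extend $(x_k)$ as a constant sequence. In the wedge example of Section \ref{sec1}, the point $x_2$ violates both half-planes and $x_3$ is feasible.

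For $i\in W_k$ we have $\sigma_i\ge0$, because $x_k\in U_i$. The definitions of $y_k$ and $\lambda_k$ give
\begin{align}
\ell_i(x_{k+1};x_k)&\le(1-\lambda_k)\delta_k && (i\in V(x_k)),\label{old}\\
\ell_i(x_{k+1};y_k)=\lambda_k\eta_i-(1-\lambda_k)\sigma_i&\le(1-\lambda_k)\delta_k && (i\in W_k),\label{new}
\end{align}
with equality in \eqref{new} for an index attaining the minimum in \eqref{ratio}. Every other set contains both $x_k$ and $y_k$, and hence $x_{k+1}$. Since $U\subset\Omega(x_k)$, each $\ell_i$ is $1$-Lipschitz, and $\sigma_i+\eta_i=\langle\nu_i(y_k),d_k\rangle\le\|d_k\|$, we also have
\begin{equation}\label{basic}
\delta_k\le\|d_k\|\le\dist(x_k,U),\qquad \lambda_k\ge\frac{\delta_k}{\delta_k+\|d_k\|}.
\end{equation}

\subsection{Convergence analysis}

\subsubsection{Convergence proof}

We first check that damping preserves the general guarantees of 3PM.

\begin{theorem}[Global convergence of D3PM]\label{thglobal}
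For arbitrary closed convex sets, every $u\in U$ and every iteration $k$,
\[
\|y_k-u\|\le\|x_k-u\|,\qquad \|x_{k+1}-u\|^2\le\|x_k-u\|^2-\tfrac12\delta_k^2 .
\]
The iterates converge to some $\bar x\in U$, and $\|x_k-\bar x\|\le2\dist(x_k,U)$. If \eqref{EB} holds at $x_k$, then $\dist(x_{k+1},U)^2\le(1-\omega^2/2)\dist(x_k,U)^2$.
\end{theorem}

\begin{proof}
As $u\in\Omega(x_k)$, we have $\langle d_k,u-x_k\rangle\ge\|d_k\|^2$. Hence, for $\lambda\in[0,1]$,
\[
\|x_k+\lambda d_k-u\|^2\le\|x_k-u\|^2-\lambda\|d_k\|^2 .
\]
By \eqref{basic}, $\lambda_k\|d_k\|^2\ge\delta_k^2/2$, and both inequalities follow. So $(x_k)$ is bounded and $\delta_k\to0$, and it has a cluster point $\bar x\in U$. Since $\|x_k-\bar x\|$ is nonincreasing, the whole sequence converges to $\bar x$. For the last two claims take $u=P_U(x_k)$ and note that $\|\bar x-u\|\le\|x_k-u\|$.
\end{proof}

The next lemma drives the rest of the section. The more a step is shortened, the farther the new iterate is from the intersection of the sets it violates, relative to the predicted residual.

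\begin{lemma}[Growth after a shortened step]\label{lemgrowth}
For arbitrary closed convex sets, if $\lambda_k<1$, then $x_{k+1}\notin U$ and
\[
\dist\big(x_{k+1},U_{V(x_{k+1})}\big)^2\ge(1-\lambda_k)^2\Big(\|d_k\|^2+\frac{\delta_k^2}{\lambda_k^2}\Big).
\]
\end{lemma}

\begin{proof}
Fix $w\in U_{V(x_{k+1})}$. The optimality conditions for $y_k$ give a set $I\subset V(x_k)$ and numbers $\mu_i>0$ such that
\[
-d_k=\sum_{i\in I}\mu_i\nu_i(x_k),\qquad \ell_i(y_k;x_k)=0\quad(i\in I).
\]
For $i\in I$ we get $\ell_i(x_{k+1};x_k)=(1-\lambda_k)\dist(x_k,U_i)>0$, so $i\in V(x_{k+1})$. Thus $w\in U_i$ and $\langle\nu_i(x_k),w-y_k\rangle=\ell_i(w;x_k)\le0$. Summing with weights $\mu_i$ yields $\langle d_k,w-y_k\rangle\ge0$. Since $w-x_{k+1}=(1-\lambda_k)d_k+(w-y_k)$, it follows that
\[
\|w-x_{k+1}\|^2\ge(1-\lambda_k)^2\|d_k\|^2+\|w-y_k\|^2 .
\]
Now let $j$ attain the minimum in \eqref{ratio}. Equality in \eqref{new} shows that $j\in V(x_{k+1})$ and that $\lambda_k\eta_j\ge(1-\lambda_k)\delta_k$. Hence $w\in U_j$ and $\|w-y_k\|\ge\eta_j\ge(1-\lambda_k)\delta_k/\lambda_k$.
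\end{proof}

We will combine this lemma with H\"older's inequality in the following form, valid for any $N$ positive numbers:
\begin{equation}\label{holder}
N\le\Big(\sum\lambda_k\Big)^{2/3}\Big(\sum\lambda_k^{-2}\Big)^{1/3}.
\end{equation}
Whenever $\delta_k>0$ we write $\psi_k:=\|d_k\|/\delta_k$, so that $\psi_k\ge1$.

\subsubsection{Convergence of D3PM on half-spaces}

For half-spaces, \eqref{EB} holds on all of $\R^n$ for some $\omega>0$, by Hoffman's theorem \cite{Hof}. The intersection need not have interior, so an equation may be included as a pair of half-spaces.

\begin{theorem}[The $N^{3/2}$ law and finite termination]\label{thflat}
Let every $U_i$ be a closed half-space, let \eqref{EB} hold at the iterates, and let $R:=\dist(x_1,U)$. Then:
\begin{itemize}
\item[(i)] $\delta_{N+1}\le\exp(-\omega N^{3/2})\,\delta_1$ for all $N\ge1$;
\item[(ii)] $x_{N+1}\in U$ for $N=\lfloor\omega^{-2}\rfloor$;
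\item[(iii)] whatever the value of $\omega$, $\delta_{N+1}\le\varepsilon$ as soon as $N>6(R/\varepsilon)^{2/3}$.
\end{itemize}
\end{theorem}

\begin{proof}
For half-spaces, $\dist(z,U_i)=[\ell_i(z;x)]_+$ and $\Omega(x)=U_{V(x)}$. By \eqref{old} and \eqref{new}, including the equality case, $\delta_{k+1}=(1-\lambda_k)\delta_k$.

Suppose that $x_{N+1}\notin U$. Then $\lambda_k<1$ for all $k\le N$. Dividing the inequality of Lemma \ref{lemgrowth} by $\delta_{k+1}^2$ gives $\psi_{k+1}^2\ge\psi_k^2+\lambda_k^{-2}$. Therefore, by \eqref{basic},
\begin{equation}\label{budget}
1+\sum_{k=1}^N\lambda_k^{-2}\le\psi_{N+1}^2\le\frac{\dist(x_{N+1},U)^2}{\delta_{N+1}^2}\le\omega^{-2}.
\end{equation}
This forces $N\le\omega^{-2}-1$, which proves (ii). By \eqref{holder}, it also gives $\sum_{k\le N}\lambda_k\ge\omega N^{3/2}$. Since $\delta_{N+1}=\delta_1\prod_{k\le N}(1-\lambda_k)$, we obtain (i).

For (iii), let $\Delta=2^s\varepsilon$ with $s\ge0$ an integer, and consider the indices $k$ with $\Delta<\delta_{k+1}\le2\Delta$. They are consecutive, and if there are any then $\Delta<R$. By \eqref{budget}, they satisfy $\sum\lambda_k^{-2}\le R^2/\Delta^2$. Leaving out the first of them, $\sum\lambda_k\le\sum\ln(\delta_k/\delta_{k+1})\le\ln2$. By \eqref{holder}, their number is at most $1+(R/\Delta)^{2/3}\le2(R/\Delta)^{2/3}$. Summing over $s$, at most $6(R/\varepsilon)^{2/3}$ indices $k$ have $\delta_{k+1}>\varepsilon$.
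\end{proof}

\subsubsection{Superlinear convergence of D3PM}

We now allow curved sets. Let $x_1\notin U$, and assume the Slater condition in the form
\begin{equation}\label{SL}\tag{SL}
\bar u+\rho\mathbb B\subset U,\qquad \rho\ge\omega\|x_1-\bar u\|,\qquad 0<\omega<1 .
\end{equation}
It holds for some $\omega$ whenever $U$ has interior. It implies an error bound for every subfamily, by the following standard argument.

\begin{lemma}[Error bound for subfamilies]\label{lemslater}
Assume \eqref{SL}. If $z$ is one of the points $x_k$ or $y_k$, then $\omega\dist(z,U_J)\le\max_{i\in J}\dist(z,U_i)$ for every nonempty index set $J$.
\end{lemma}

\begin{proof}
Let $h$ denote the maximum, which we may assume positive, and let $t:=h/(h+\rho)$. For $i\in J$,
\[
(1-t)z+t\bar u=(1-t)P_i(z)+t\Big(\bar u+\frac\rho h\,\big(z-P_i(z)\big)\Big)\in U_i .
\]
By Theorem \ref{thglobal}, $\|z-\bar u\|\le\rho/\omega$. So this point is within $t\rho/\omega\le h/\omega$ of $z$.
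\end{proof}

We say that the run is \emph{$\kappa$-flat from $k$ on} if, for all $j\ge k$, all $x,z$ in the segment $[x_j,y_j]$ and all $i\in V(x)$,
\begin{equation}\label{flat}
\dist(z,U_i)\le[\ell_i(z;x)]_++\kappa\|z-x\| .
\end{equation}
The next lemma shows that the proof of Theorem \ref{thflat} survives such errors.

\begin{lemma}[Progress over a block of iterations]\label{lemblock}
Assume \eqref{SL}, and let the run be $\kappa$-flat from $k$ on, with $\kappa\le\omega^2/2$. Then $(\delta_j)_{j\ge k}$ is nonincreasing and, for all $N\ge1$,
\[
\delta_{k+N}\le\max\Big\{2\exp\big(-\tfrac12\omega N^{3/2}\big),\ \frac{5N\kappa}{\omega}\Big\}\,\delta_k .
\]
If $N\ge3/\omega^2$, the first term of the maximum can be omitted.
\end{lemma}

\begin{proof}
Put $\gamma:=\kappa/\omega$, and consider an iteration $j\ge k$ with $\delta_j>0$. By \eqref{basic} and Lemma \ref{lemslater}, $\psi_j\le1/\omega$ and $\lambda_j\ge\omega/2\ge\gamma$. From \eqref{old}, \eqref{new} and \eqref{flat},
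\begin{equation}\label{res}
\delta_{j+1}\le(1-\lambda_j)\delta_j+\kappa\|d_j\|\le(1-\lambda_j+\gamma)\delta_j\le\delta_j .
\end{equation}
Moreover, \eqref{flat} gives $\dist(y_j,U_i)\le\kappa\|d_j\|$ for $i\in V(x_j)$. Lemma \ref{lemslater} at $z=y_j$ then yields
\begin{equation}\label{nearly}
\dist\big(x_j,U_{V(x_j)}\big)\le(1+\gamma)\|d_j\| .
\end{equation}

We may assume that $\delta_{k+N}>0$. If $1-\lambda_j\le4N\gamma$ for some $j$ with $k\le j<k+N$, then \eqref{res} gives $\delta_{k+N}\le(4N+1)\gamma\delta_k\le5N\gamma\delta_k$, as required.

Otherwise $1-\lambda_j>4N\gamma$ for all these $j$. With $\beta:=1+1/(4N)$, we then have $\lambda_j<1$, $1+\gamma\le\beta$, and $\delta_{j+1}\le\beta(1-\lambda_j)\delta_j$. Lemma \ref{lemgrowth} and \eqref{nearly}, the latter applied at $j+1$, give
\[
\beta^2\|d_{j+1}\|^2\ge(1-\lambda_j)^2\delta_j^2\big(\psi_j^2+\lambda_j^{-2}\big)\ge\beta^{-2}\delta_{j+1}^2\big(\psi_j^2+\lambda_j^{-2}\big).
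\]
That is, $\beta^4\psi_{j+1}^2\ge\psi_j^2+\lambda_j^{-2}$. Iterating this and using $\beta^{4N}\le e$, we get
\[
N\le\sum_{j=k}^{k+N-1}\lambda_j^{-2}\le\beta^{4N}\psi_{k+N}^2<3/\omega^2 .
\]
So this case cannot occur when $N\ge3/\omega^2$. When it does occur, \eqref{holder} gives $\sum_j\lambda_j\ge\frac12\omega N^{3/2}$. Hence
\[
\delta_{k+N}\le\beta^N\exp\Big(-\sum_j\lambda_j\Big)\delta_k\le2\exp\big(-\tfrac12\omega N^{3/2}\big)\delta_k .\qedhere
\]
\end{proof}

\begin{theorem}[Multistep superlinear convergence of D3PM]\label{thsmooth}
Assume \eqref{SL}. Let $\bar x$ be the limit of $(x_k)$, and let $p:=\lceil3/\omega^2\rceil$.
\begin{itemize}
\item[(i)] Suppose that each $U_i$ with $\bar x\in\partial U_i$ has a unique unit outer normal at $\bar x$. Then either the method stops, or
\[
\lim_{k\to\infty}\frac{\|x_{k+p}-\bar x\|}{\|x_k-\bar x\|}=0 .
\]
\item[(ii)] Suppose that all the sets are $r$-smooth with $r>0$, and that $\delta_k\le r\omega^4/30$. Then $\delta_{j+p}\le10\,\delta_j^2/(r\omega^4)$ for all $j\ge k$. Moreover, for every $L\ge1$, we have $\delta_{k+N}\le e^{-L}\delta_k$ for some
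\[
N=O\big(\min\{(L/\omega)^{2/3},\ \omega^{-2}\ln(1+L)\}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Both $x_k$ and $y_k$ tend to $\bar x$, so the sets with $\bar x$ in their interior eventually contain $[x_k,y_k]$. Consider any other set $U_i$, and let $x\to\bar x$ from outside $U_i$. Every cluster point of $\nu_i(x)$ is a unit outer normal at $\bar x$, so $\nu_i(x)$ converges. For $x,z\notin U_i$, the inequality $\ell_i(x;z)\le\dist(x,U_i)$ rearranges to
\[
\dist(z,U_i)\le\ell_i(z;x)+\langle\nu_i(z)-\nu_i(x),z-x\rangle .
\]
For $z\in U_i$, \eqref{flat} is trivial. Thus, for large $k$, the run is $\kappa_k$-flat from $k$ on, with $\kappa_k\to0$. Lemma \ref{lemblock} gives $\delta_{k+p}\le5p\kappa_k\delta_k/\omega$. The claim follows because $\delta_k\le\|x_k-\bar x\|\le2\delta_k/\omega$, by Theorem \ref{thglobal} and Lemma \ref{lemslater}.

(ii) For $l\ge j$ we have $\|d_l\|\le\dist(x_j,U)\le\delta_j/\omega$. By Proposition \ref{proplin}, the run is $\kappa$-flat from $j$ on with $\kappa=\delta_j/(2r\omega)$. This is at most $\omega^2/2$ for $j=k$, and hence, by the monotonicity in Lemma \ref{lemblock}, for all $j\ge k$.

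Put $a_j:=10\delta_j/(r\omega^4)$. Since $p\le4/\omega^2$, we have $5N\kappa/\omega\le a_j$ for $N\le p$. Taking $N=p$ in Lemma \ref{lemblock} proves the quadratic estimate. Next, if $a_j\le e^{-K}$ with $K\ge1$, the same lemma gives
\[
\delta_{j+N}\le e^{-K}\delta_j\quad\text{and}\quad a_{j+N}\le e^{-2K}
\qquad\text{for } N=\min\big\{p,\lceil(4K/\omega)^{2/3}\rceil\big\}.
\]
As $a_k\le e^{-1}$, we can apply this successively with $K=1,2,4,\dots,2^{s-1}$, where $s$ is the least integer such that $2^s-1\ge L$. The residual is multiplied by at most $e^{-L}$. The total number of iterations is at most $sp$. It is also bounded by a geometric sum of order $(L/\omega)^{2/3}$.
\end{proof}

\begin{remark}[3PM as a special case of D3PM]
In the setting of (i), suppose that the hypothesis of \cite{BGB} also holds: the iterates eventually lie outside every set whose boundary contains $\bar x$. Then $W_k=\emptyset$ for large $k$, so D3PM takes plain 3PM steps. Inequality \eqref{res} becomes $\delta_{k+1}\le\kappa_k\delta_k/\omega$, which is the one-step superlinear convergence proved there.
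\end{remark}

\section{Look-ahead Parallel Polyhedral Projection Method (L3PM)}\label{sec3}

\subsection{L3PM method}

Theorem \ref{thsmooth} needs a Slater point, and its rates start only when the residual is small compared with the radius $r$. For a global bound without regularity, we build the polyhedron at a point ahead of the iterate and keep one aggregated half-space, as in accelerated level methods \cite{Lan,CLOZ}. The method works in phases, each of which halves the residual.

\medskip
\algline

L3PM

\algline
\begin{itemize}
\item[0.] Let $c$ be the starting point.
\item[1.] Begin a phase: set $\Delta:=\delta(c)$, $x_1:=y_1:=c$ and $t:=1$. If $\Delta=0$, stop.
\item[2.] Set $\alpha_t:=\min\{1,8/t\}$ and $z_t:=(1-\alpha_t)x_t+\alpha_ty_t$. Compute
\[
y_{t+1}:=P_{A_t\cap\,\Omega(z_t)}(c),\qquad A_t:=\{z:\langle c-y_t,z-y_t\rangle\le0\}.
\]
\item[3.] Set $w_t:=(1-\alpha_t)x_t+\alpha_ty_{t+1}$. Let $x_{t+1}$ be whichever of $x_t$ and $w_t$ has the smaller residual.
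\item[4.] If $\delta(x_{t+1})\le\Delta/2$, set $c:=x_{t+1}$ and go to step 1. Otherwise increase $t$ by one and go to step 2.
\end{itemize}
\algline
\medskip

An iteration again costs two rounds, at $z_t$ and at $w_t$.

\subsection{Convergence analysis}

\begin{theorem}[Round complexity of L3PM]\label{thlook}
Let all the sets be $r$-smooth for some $r\ge0$. A phase that starts at $c\notin U$, with $\Delta=\delta(c)$ and $D=\dist(c,U)$, lasts
\begin{equation}\label{phase}
O\Big((D/\Delta)^{2/3}+D/\sqrt{\Delta(\Delta+r)}\Big)
\end{equation}
iterations. Consequently, if the starting point is within distance $R$ of $U$ and $0<\varepsilon\le R$, then L3PM finds a point with residual at most $\varepsilon$ within the number of rounds given in \eqref{law2}.
\end{theorem}

\begin{proof}
By induction on $t$, we have $U\subset A_t$, and $y_{t+1}$ is the projection of $c$ onto a closed convex set containing $U$. Hence $\|y_t-c\|\le D$, and $\|y_t-u\|\le\|c-u\|$ for all $u\in U$. The latter bound passes to the convex combinations $x_t$, so $D$ does not increase from one phase to the next. Let $s_t:=\|y_{t+1}-y_t\|$. Since $y_{t+1}\in A_t$, we have $\|y_{t+1}-c\|^2\ge\|y_t-c\|^2+s_t^2$, and therefore
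\begin{equation}\label{sumsq}
\sum_t s_t^2\le D^2 .
\end{equation}

Call iteration $t$ \emph{short} if $\alpha_ts_t\le\Delta/8$ and $\alpha_ts_t^2\le(r+\Delta/8)\Delta/2$. We claim that a short iteration satisfies
\begin{equation}\label{short}
\delta(w_t)\le(1-\alpha_t/2)\,\delta(x_t).
\end{equation}
Note that $\|w_t-z_t\|=\alpha_ts_t$ and $\delta(x_t)>\Delta/2$. If $\dist(z_t,U_i)\le\Delta/8$, then $\dist(w_t,U_i)\le\Delta/4\le\delta(x_t)/2$. Otherwise,
\[
\ell_i(w_t;z_t)=(1-\alpha_t)\ell_i(x_t;z_t)+\alpha_t\ell_i(y_{t+1};z_t)\le(1-\alpha_t)\delta(x_t),
\]
and Proposition \ref{proplin} gives
\[
\dist(w_t,U_i)\le(1-\alpha_t)\delta(x_t)+\frac{\alpha_t^2s_t^2}{2(r+\Delta/8)}\le(1-\alpha_t)\delta(x_t)+\frac{\alpha_t\Delta}{4}.
\]
Both cases imply \eqref{short}.

Suppose that the phase has not ended after $2T$ iterations, where $T\ge8$ is an integer. For $T<t\le2T$ we have $4/T\le\alpha_t\le8/T$. If at least $T/2$ of these iterations were short, \eqref{short} would bring the residual down to $(1-2/T)^{T/2}\Delta<\Delta/2$, ending the phase. So more than $T/2$ of them are not short, and each of those has
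\[
s_t^2>\min\Big\{\frac{\Delta^2T^2}{4096},\ \frac{\Delta(\Delta+r)T}{128}\Big\}.
\]
By \eqref{sumsq}, either $T<21(D/\Delta)^{2/3}$ or $T<16D/\sqrt{\Delta(\Delta+r)}$. Since $D\ge\Delta$, this proves \eqref{phase}.

Finally, number the phases with $\Delta>\varepsilon$ backwards as $s=0,1,2,\dots$. Phase $s$ has $\Delta\ge2^s\varepsilon$ and $D\le R$. Its length is thus at most $2^{-s/2}$ times a quantity of order \eqref{law2}, and we sum over $s$.
\end{proof}

If \eqref{EB} holds at $c$, then $D\le\Delta/\omega$, and \eqref{phase} is $O\big(\omega^{-2/3}+\omega^{-1}\sqrt{\Delta/(\Delta+r)}\big)$. This bounds the cost of each halving on the way to the threshold of Theorem \ref{thsmooth}(ii).

\section{Lower bounds}\label{sec4}

We place the starting point at the origin. An \emph{$(N,Q,\Lambda)$-method} runs for $N$ rounds. In each round it submits at most $Q$ points and receives their projections onto all the sets. It then outputs a point. The submitted points and the output must lie in $\Lambda\mathbb B$. The method may be randomized, and its memory and arithmetic are unrestricted.

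D3PM and L3PM have $Q=1$ and $\Lambda=2\dist(0,U)$, because they never move away from $P_U(0)$. Some restriction on the queries is necessary: two opposite random points, taken far enough away, reveal every half-space.

\begin{theorem}[Optimality]\label{thlower}
Fix $N,Q\ge1$ and $\Lambda>0$, put $M:=N+1$, and fix the parameters of one of the three cases below. If $n$ is large enough in terms of these numbers, then for every $(N,Q,\Lambda)$-method there is an instance in $\R^n$ of the stated type on which, with probability at least $1/2$, the output $x$ satisfies the stated inequality.
\begin{itemize}
\item[(a)] Let $s>0$ and $0<\omega\le1/(4\sqrt M)$. The instance consists of $2M$ half-spaces, has $\delta(0)=s$, satisfies \eqref{EB} on $\R^n$ as well as \eqref{SL}, and
\[
\delta(x)\ge0.3\,\exp(-4\omega M^{3/2})\,\delta(0).
\]
\item[(b)] Let $R>0$. The instance consists of $2M$ half-spaces, has $\dist(0,U)\le R$, and $\delta(x)\ge R/(5M^{3/2})$.
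\item[(c)] Let $R>0$ and $r\ge0$. The instance consists of two $r$-smooth sets, has $\dist(0,U)\le R$, and $\delta(x)\big(\delta(x)+2r\big)\ge R^2/(25M^2)$.
\end{itemize}
\end{theorem}

By (a), guaranteeing a reduction by $e^{-L}$, $L\ge3$, with probability above $1/2$ requires
\[
N+1\ge\min\big\{(L/(8\omega))^{2/3},\ 1/(16\omega^2)\big\}.
\]
This matches Theorem \ref{thflat}(i)--(ii). Half-spaces are $r$-smooth and $s$ is arbitrary, so it also matches Theorem \ref{thsmooth}(ii) for $3\le L\le\omega^{-2}$. Part (b) matches Theorem \ref{thflat}(iii), and (b) and (c) together match \eqref{law2}.

\begin{proof}
\emph{The chain.} Let $m:=2M$, and let $f,e_1,\dots,e_m$ be a uniformly random orthonormal system in $\R^n$. Write $x^j:=\langle e_j,x\rangle$ and $x^0:=0$. For parameters $q\in[1/2,1]$ and $s>0$, put $\tau:=sq^M/10$ and
\[
g_j(x):=qx^{j-1}-x^j+b_j,\qquad
b_j:=\begin{cases}s,&j\le M,\\-\tau,&j>M,\end{cases}\qquad
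H_j:=\{x:g_j(x)\le0\}.
\]
We have $g_j(x)\le\sqrt2\,\dist(x,H_j)$. In each of the three instances below, the projections of a point $z$ are determined by $z$, $f$, and those $H_j$ that do not contain $z$.

\emph{The chain is discovered one link per round.} Consider a modified run in which the answers of round $t$ are computed as if each $H_j$ with $j>M+t$ were the whole space. Treat the output as a query of round $N+1$. In this run, a query $z$ of round $t$ depends only on the method's random choices and on $f,e_1,\dots,e_{M+t-1}$.

Conditionally on these, each $e_j$ with $j\ge M+t$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. Thus $\mathbb E\,(z^j)^2\le\Lambda^2/(n-m)$. By Markov's inequality and a union bound, with probability at least
\[
1-\frac{4(NQ+1)m\Lambda^2}{\tau^2(n-m)},
\]
every query $z$ of every round $t$ satisfies $|z^j|\le\tau/2$ for all $j\ge M+t$. We take $n$ so large that this probability is at least $1/2$.

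On this event, each query of round $t$ lies in $H_j$ for all $j>M+t$. By induction on $t$, the modified run is then the true run. In particular, the true output $x$ has $|x^m|\le\tau/2$, since $m=M+N+1$. By averaging, there is a fixed orthonormal system for which this holds with probability at least $1/2$.

Let $S:=1+q+\dots+q^{M-1}\ge1$. For such an output, telescoping gives
\begin{equation}\label{tele}
\sum_{j=1}^mq^{m-j}g_j(x)=(sq^M-\tau)S-x^m\ge0.85\,sq^MS .
\end{equation}
The weights on the left sum to at most $2S$. Therefore
\begin{equation}\label{maxres}
\max_j\dist(x,H_j)\ge\frac{0.85\,sq^M}{2\sqrt2}\ge0.3\,sq^M .
\end{equation}

\emph{Case (a).} Take $U_j:=H_j$ and $q:=1-2\omega\sqrt M$. Then $\delta(0)=s$, and $q^M\ge\exp(-2(1-q)M)=\exp(-4\omega M^{3/2})$. So \eqref{maxres} is the desired inequality.

To check regularity, let $v:=\sum_je_j$, which has norm $\sqrt{2M}$. Moving by $tv$ with $t\ge0$ lowers every $g_j$ by at least $t(1-q)$. Hence, for all $z$,
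\[
\dist(z,U)\le\frac{\sqrt2\,\delta(z)}{1-q}\,\sqrt{2M}=\frac{\delta(z)}{\omega}.
\]
For large $t$, the ball with center $tv$ and radius $(t(1-q)-s)/\sqrt{1+q^2}$ lies in $U$. As $t\to\infty$, the ratio of this radius to $\|tv\|$ tends to $\omega\sqrt{2/(1+q^2)}>\omega$. This gives \eqref{SL}.

\emph{Case (b).} Take $U_j:=H_j$, $q:=1$ and $s:=R/(\sqrt2M^{3/2})$. The point $u:=s\sum_j\min\{j,M\}e_j$ is feasible and has norm at most $R$. By \eqref{maxres}, $\delta(x)\ge0.3s\ge R/(5M^{3/2})$.

\emph{Case (c).} Keep $q$, $s$ and $u$ from case (b). Let $U_i:=C_i+r\mathbb B$, where
\[
C_1:=\{z:\langle f,z\rangle=r\}\cap\bigcap_{j\text{ odd}}H_j,\qquad
C_2:=\{z:\langle f,z\rangle=-r\}\cap\bigcap_{j\text{ even}}H_j .
\]
Then $u\in U_1\cap U_2$. The normals defining each $C_i$ are mutually orthogonal. So $P_{C_i}(z)$, and with it $P_i(z)$, involves only $f$ and the half-spaces violated by $z$, as required above. Orthogonality also gives
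\[
\big(r+\delta(x)\big)^2\ge\tfrac12\big(\dist(x,C_1)^2+\dist(x,C_2)^2\big)\ge r^2+\tfrac12\sum_j\dist(x,H_j)^2 .
\]
By \eqref{tele} with $S=M$, we have $\sum_j\dist(x,H_j)\ge0.85\,sM/\sqrt2$. The Cauchy--Schwarz inequality then gives
\[
\sum_j\dist(x,H_j)^2\ge0.18\,s^2M=0.09\,R^2/M^2 ,
\]
and (c) follows.
\end{proof}

\section{Concluding Remarks}

A set that contains the query point tells a projection method nothing. For half-spaces we have determined what this costs, in the worst case over $m$ and $n$ and in the query model of Section \ref{sec4}. The cost is order $\min\{(L/\omega)^{2/3},\omega^{-2}\}$ rounds for a reduction by $e^{-L}$, and 3PM with a ratio test attains it. On smooth sets with a Slater point, the same test gives multistep superlinear convergence without any hypothesis on the iterates. For $r$-smooth sets with no regularity, the exact order is \eqref{law2}.

Several points are not settled here. Theorem \ref{thsmooth} concerns blocks of $\lceil3/\omega^2\rceil$ iterations, and we do not claim one-step superlinear convergence in general. Its term $\omega^{-2}\ln(1+L)$ is matched by Theorem \ref{thlower} only up to the logarithm. The lower bounds with exponent $2/3$ use about as many sets as rounds, in high dimension, so smaller counts are possible when $m$ or $n$ is small. The practical behavior of both methods, including the effect of inexact projections, remains to be tested.

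\end{document}
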